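# A short proof of differentiability and optimality conditions for the membrane equation with strong viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract** Hwang and Nakagiri proved that the weak solution of the strongly viscous membrane equation, on a smooth bounded domain with Dirichlet conditions and finite-energy data, is a Gâteaux differentiable function of a distributed control. We give a short proof of this theorem under the same hypotheses and in the same norm. Starting from the linear heat equation, it uses one contraction argument and one application of dominated convergence. The same contraction solves the adjoint systems and leads to the necessary conditions for an optimal control. For velocity observations, one terminal condition in the original statement must be deleted.

Key words: Optimal control; Membrane equation; Strong viscosity; Gâteaux differentiability; Contraction principle

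## 1 Introduction

The height $y$ of a vibrating membrane with strong internal viscosity is modelled by

$$y''-\operatorname{div}\Big(\frac{\nabla y}{\sqrt{1+|\nabla y|^2}}\Big)-\mu\Delta y'=f, \tag{1.1}$$

where $\mu>0$ and primes are time derivatives. Kobayashi, Pecher and Shibata [10] studied smooth solutions of (1.1). Hwang and Nakagiri [9] constructed weak solutions by the Galerkin method, and Hwang [7] later treated both weak and strong solutions.

In [8], Hwang and Nakagiri replaced $f$ by $f+Bv$, where $v$ is a control and $B$ is a bounded linear operator with square-integrable values, and studied quadratic costs in the framework of Lions [11]. Their main result, [8, Theorem 3.1], concerns the Dirichlet problem on a smooth bounded domain, with initial data in $H_0^1\times L^2$ and $f\in L^2(0,T;H^{-1})$. It says that the state $y(v)$ is Gâteaux differentiable in $v$, in the full norm of the space of weak solutions.

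Their proof, the only one known to us, takes well-posedness and continuous dependence from [9]. It bounds the difference quotients by an energy estimate, extracts a weak limit, and identifies that limit by decomposing the nonlinear term. A second energy estimate then gives strong convergence.

The purpose of this note is to remove those four steps. We first solve the linearized equation and call its solution $z$. Then $y(u)+\lambda z$ is an exact solution of the nonlinear equation, with a force that differs from that of $y(u+\lambda w)$ by $o(\lambda)$. Differentiability therefore follows from Lipschitz dependence on the force. This dependence, and the solvability of the state, linearized and adjoint equations, all come from one contraction argument, given in full in Theorem 2.1. No result of [7, 8, 9] is used.

The individual devices are known. Existence for viscoelastic equations with globally Lipschitz stress appears in Rybka [12]. Freezing the elastic term and recovering it as a fixed point is customary in viscoelasticity (see Han and Sofonea [6]), and the exponential weight is due to Bielecki [2]. Passing from Lipschitz stability to differentiability is a principle of implicit function theory (see Dontchev [5]). The arguments closest to ours are those of Wachsmuth [13, Theorem 12 and Remark 13(i)] for generalized equations and Betz [1, Proposition 2.6] for a damage model. Our contribution is to arrange these devices so that a single stability theorem suffices for the problem of [8].

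## 2 Preliminaries

Let $\Omega\subset\mathbf R^n$ be bounded and open with smooth boundary, let $T,\mu>0$, and put $Q=(0,T)\times\Omega$. Write $H=L^2(\Omega)$, $V=H_0^1(\Omega)$ and $V'=H^{-1}(\Omega)$. For functions and vector fields, $(\cdot,\cdot)$ and $|\cdot|_2$ denote the $L^2(\Omega)$ product and norm. We give $V$ the norm $\|\phi\|=|\nabla\phi|_2$, with dual norm $\|\cdot\|_*$ and pairing $\langle\cdot,\cdot\rangle$. Thus, for $\Phi\in H^n$,

$$\langle\operatorname{div}\Phi,\phi\rangle=-(\Phi,\nabla\phi),\qquad \|\operatorname{div}\Phi\|_*\le|\Phi|_2. \tag{2.1}$$

The spaces of forces, velocities and solutions, each with its natural Hilbert norm, are

$$X=L^2(0,T;V'),\qquad Z=L^2(0,T;V)\cap H^1(0,T;V'),$$

$$W(0,T)=\{y:\ y,y'\in L^2(0,T;V),\ y''\in X\}.$$

We use three textbook facts; see [4, Chapter XVIII] for (a) and (b), and [3, Chapter 10] for (c). Fact (c) is needed only in Section 3.2.

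**(a)** $Z$ embeds continuously in $C([0,T];H)$. For $a,b\in Z$, the function $(a,b)$ is absolutely continuous, with derivative $\langle a',b\rangle+\langle b',a\rangle$.

**(b)** The heat operator $a\mapsto(a'-\mu\Delta a,\ a(0))$ is an isomorphism of $Z$ onto $X\times H$.

**(c)** If $a\in Z$, $a(0)=0$ and $a'-\mu\Delta a\in L^2(Q)$, then $a\in H^1(0,T;H)\cap C([0,T];V)$.

The nonlinearity in (1.1) is $G(\xi)=\xi/\sqrt{1+|\xi|^2}$. Its Jacobian

$$DG(\xi)=\frac{I}{(1+|\xi|^2)^{1/2}}-\frac{\xi\xi^{\mathsf T}}{(1+|\xi|^2)^{3/2}} \tag{2.2}$$

is symmetric, with eigenvalue $(1+|\xi|^2)^{-3/2}$ along $\xi$ and $(1+|\xi|^2)^{-1/2}$ on $\xi^\perp$. Hence $DG(\xi)$ has norm at most $1$, and $G$ is $1$-Lipschitz.

To treat (1.1) and its linearization together, consider

$$y''-\mu\Delta y'-\operatorname{div}F(t,x,\nabla y)=f,\qquad y(0)=y_0,\quad y'(0)=y_1. \tag{2.3}$$

A *weak solution* is an element of $W(0,T)$ that has these initial values and satisfies the equation in $X$. The Dirichlet condition is contained in the definition of $W(0,T)$. Since $V$ is separable, it is equivalent to test the equation against each $\phi\in V$ in $\mathcal D'(0,T)$, as is done in [8].

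**Theorem 2.1** *Let $F:Q\times\mathbf R^n\to\mathbf R^n$ be measurable in $(t,x)$ and $1$-Lipschitz in its last variable, with $F(t,x,0)=0$. Fix $y_0\in V$ and $y_1\in H$. For every $f\in X$, problem (2.3) has exactly one weak solution, and this solution is a globally Lipschitz function of $f$, from $X$ to $W(0,T)$.*

*Proof.* We take $g=y''-\mu\Delta y'$ as the unknown. Given $g\in X$, solve $a'-\mu\Delta a=g$, $a(0)=y_1$, and put $E(g)(t)=y_0+\int_0^ta\,ds$. By (b), $E(g)$ is the only $y\in W(0,T)$ with $y''-\mu\Delta y'=g$ and the prescribed initial values. Also by (b), $E:X\to W(0,T)$ is affine and continuous, hence Lipschitz. The weak solutions of (2.3) are therefore exactly the functions $E(g)$ with

$$g=f+N(g),\qquad N(g):=\operatorname{div}F(t,x,\nabla E(g))\in X. \tag{2.4}$$

Let $g_1,g_2\in X$ and $\delta=E(g_1)-E(g_2)$, so that $\delta(0)=\delta'(0)=0$. Pairing $\delta''-\mu\Delta\delta'=g_1-g_2$ with $\delta'$ gives, by (a),

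$$\tfrac12|\delta'(t)|_2^2+\mu\int_0^t\|\delta'\|^2ds=\int_0^t\langle g_1-g_2,\delta'\rangle\,ds.$$

By the Cauchy–Schwarz inequality, $\mu^2\int_0^t\|\delta'\|^2ds\le\int_0^t\|g_1-g_2\|_*^2ds$. With (2.1), this gives for almost every $t$

$$\|N(g_1)(t)-N(g_2)(t)\|_*^2\le\|\delta(t)\|^2\le T\int_0^t\|\delta'\|^2ds\le\frac{T}{\mu^2}\int_0^t\|g_1-g_2\|_*^2ds. \tag{2.5}$$

Put $k=4T/\mu^2$ and give $X$ the equivalent norm defined by $\|g\|_k^2=\int_0^Te^{-kt}\|g(t)\|_*^2dt$. Multiply (2.5) by $e^{-kt}$ and integrate. Since $\int_s^Te^{-kt}dt\le e^{-ks}/k$, we obtain

$$\|N(g_1)-N(g_2)\|_k\le\tfrac12\|g_1-g_2\|_k.$$

By the contraction principle, (2.4) has exactly one solution for each $f$. The solutions for $f_1$ and $f_2$ satisfy $\|g_1-g_2\|_k\le\|f_1-f_2\|_k+\frac12\|g_1-g_2\|_k$. Thus $f\mapsto g$ is Lipschitz, and so is $f\mapsto E(g)$. ∎

## 3 Quadratic cost optimal control problems

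Fix $y_0\in V$, $y_1\in H$ and $f\in X$. Let $\mathcal U$ be a Hilbert space and $B\in\mathcal L(\mathcal U,L^2(Q))$. By Theorem 2.1 with $F=G$, each control $v\in\mathcal U$ determines a state $y(v)\in W(0,T)$, the weak solution of

$$y''-\mu\Delta y'-\operatorname{div}G(\nabla y)=f+Bv,\qquad y(0)=y_0,\quad y'(0)=y_1. \tag{3.1}$$

For $u\in\mathcal U$, put $A(t,x)=DG(\nabla y(u;t,x))$. This matrix is measurable, symmetric and of norm at most $1$. By (2.2),

$$A\nabla z=\frac{\nabla z}{\sqrt{1+|\nabla y(u)|^2}}-\nabla y(u)\,\frac{\nabla y(u)\cdot\nabla z}{(1+|\nabla y(u)|^2)^{3/2}}.$$

The linearized problem with force $h\in X$ is

$$z''-\mu\Delta z'-\operatorname{div}(A\nabla z)=h,\qquad z(0)=z'(0)=0. \tag{3.2}$$

The following is [8, Theorem 3.1], where the direction $w$ is written $v-u$.

**Theorem 3.1** *The map $v\mapsto y(v)$ from $\mathcal U$ to $W(0,T)$ is Gâteaux differentiable at every $u\in\mathcal U$. More precisely, for each $w\in\mathcal U$, problem (3.2) with $h=Bw$ has a unique weak solution $z$, the map $Dy(u):w\mapsto z$ belongs to $\mathcal L(\mathcal U,W(0,T))$, and*

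$$\lim_{\lambda\to0}\Big\|\frac{y(u+\lambda w)-y(u)}{\lambda}-z\Big\|_{W(0,T)}=0.$$

*Proof.* Apply Theorem 2.1 with $F(t,x,\xi)=A(t,x)\xi$ and zero initial values. It shows that (3.2) is uniquely solvable for every $h\in X$, and that the linear map $w\mapsto z$ is bounded.

Write $y=y(u)$, and for $\lambda\ne0$ set

$$r_\lambda=\frac{G(\nabla y+\lambda\nabla z)-G(\nabla y)}{\lambda}-A\nabla z.$$

Neither $y$ nor $z$ depends on $\lambda$, so $r_\lambda\to0$ almost everywhere in $Q$ by the definition of $DG$. Moreover $|r_\lambda|\le2|\nabla z|$. By dominated convergence, $r_\lambda\to0$ in $L^2(Q)^n$.

Adding $\lambda$ times the equation for $z$ to the equation for $y$, we find that $\tilde y=y+\lambda z$ satisfies

$$\tilde y''-\mu\Delta\tilde y'-\operatorname{div}G(\nabla\tilde y)=f+B(u+\lambda w)-\lambda\operatorname{div}r_\lambda,$$

with initial values $y_0,y_1$. So $\tilde y$ and $y(u+\lambda w)$ solve the same problem, with forces that differ by $\lambda\operatorname{div}r_\lambda$. If $c$ is the Lipschitz constant in Theorem 2.1 for $F=G$, then (2.1) gives

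$$\Big\|\frac{y(u+\lambda w)-y}{\lambda}-z\Big\|_{W(0,T)}\le c\,\|\operatorname{div}r_\lambda\|_X\le c\,\|r_\lambda\|_{L^2(Q)^n}\longrightarrow0.\qquad\blacksquare$$

This completes the proof of the main theorem. The rest of the note derives the optimality conditions from it.

Let $M$ be a Hilbert space, $C\in\mathcal L(W(0,T),M)$ and $z_d\in M$. Let $R\in\mathcal L(\mathcal U,\mathcal U)$ be symmetric and coercive, and define

$$J(v)=\|Cy(v)-z_d\|_M^2+(Rv,v)_{\mathcal U}.$$

As in [8], we suppose that a minimizer $u$ of $J$ over a closed convex set $\mathcal U_{ad}\subset\mathcal U$ is given, and we write $y=y(u)$. For $v\in\mathcal U_{ad}$, Theorem 3.1 lets us differentiate $J(u+\lambda(v-u))$ at $\lambda=0$. The derivative is nonnegative, so

$$(Cy-z_d,Cz)_M+(Ru,v-u)_{\mathcal U}\ge0, \tag{3.3}$$

where $z$ solves (3.2) with $h=B(v-u)$.

To eliminate $z$ we use the backward problem

$$q''+\mu\Delta q'-\operatorname{div}(A\nabla q)=g,\qquad q(T)=0,\quad q'(T)=q_1. \tag{3.4}$$

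The substitution $t\mapsto T-t$ turns it into (2.3) with $F(t,x,\xi)=A(T-t,x)\xi$. Hence (3.4) has a unique solution in $W(0,T)$ for all $g\in X$ and $q_1\in H$.

### 3.1 Case of distributed and terminal observations

Given $z_d\in L^2(Q)$ and $z_d^T\in H$, take

$$J(v)=\|y(v)-z_d\|_{L^2(Q)}^2+|y(v;T)-z_d^T|_2^2+(Rv,v)_{\mathcal U}. \tag{3.5}$$

Let $p\in W(0,T)$ solve the following instance of (3.4):

$$\begin{cases}p''+\mu\Delta p'-\operatorname{div}(A\nabla p)=y-z_d,\\ p(T)=0,\qquad p'(T)=z_d^T-y(T).\end{cases} \tag{3.6}$$

Pair this equation with the solution $z$ of (3.2) and integrate by parts in time. Using (a), the symmetry of $A$, and $z(0)=z'(0)=p(T)=0$, we get

$$\begin{aligned}\int_0^T(y-z_d,z)\,dt&=(p'(T),z(T))+\int_0^T\big[-(z',p')+\mu(\nabla z',\nabla p)+(A\nabla z,\nabla p)\big]dt\\&=-(y(T)-z_d^T,z(T))+\int_0^T\langle h,p\rangle\,dt.\end{aligned}$$

For $h=B(v-u)$, the first term of (3.3) therefore equals $\int_Qp\,B(v-u)\,dxdt$. This proves the following result, which is [8, Theorem 3.2].

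**Theorem 3.2** *Let $u$ minimize (3.5) over $\mathcal U_{ad}$, and let $y$ solve (3.1) with $v=u$. Then (3.6) has a unique solution $p\in W(0,T)$, and*

$$\int_Qp\,B(v-u)\,dxdt+(Ru,v-u)_{\mathcal U}\ge0\qquad\text{for all }v\in\mathcal U_{ad}.$$

### 3.2 Case of velocity observations

Given $z_d\in L^2(Q)$, take

$$J(v)=\|y'(v)-z_d\|_{L^2(Q)}^2+(Rv,v)_{\mathcal U}. \tag{3.7}$$

For this cost, [8] introduces the first order adjoint system

$$p'+\mu\Delta p+\int_t^T\operatorname{div}(A\nabla p)(s)\,ds=y'-z_d,\qquad p(T)=0. \tag{3.8}$$

It can be solved without any theory of Volterra equations. By (b) and (c) with time reversed, there is $\rho\in H^1(0,T;H)\cap C([0,T];V)$ with

$$\rho'+\mu\Delta\rho=y'-z_d,\qquad\rho(T)=0.$$

Let $q\in W(0,T)$ solve (3.4) with $g=\operatorname{div}(A\nabla\rho)$ and $q_1=0$. Integrating its equation over $(t,T)$ gives

$$q'+\mu\Delta q+\int_t^T\operatorname{div}\big(A\nabla(q+\rho)\big)ds=0.$$

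Hence $p=\rho+q$ solves (3.8) and belongs to $H^1(0,T;H)\cap C([0,T];V)$.

Now let $p\in Z$ be any solution of (3.8), and let $z$ solve (3.2) for an arbitrary $h\in X$. Denote the integral term in (3.8) by $P$. Then $P\in H^1(0,T;V')$, $P(T)=0$ and $P'=-\operatorname{div}(A\nabla p)$. Since $z(0)=0$ and $A$ is symmetric,

$$\int_0^T\langle P,z'\rangle\,dt=-\int_0^T\langle P',z\rangle\,dt=-\int_0^T(A\nabla z,\nabla p)\,dt.$$

Pairing (3.8) with $z'$, and using (a) with $z'(0)=p(T)=0$, we obtain

$$\begin{aligned}\int_0^T(y'-z_d,z')\,dt&=-\int_0^T\big[\langle z'',p\rangle+\mu(\nabla z',\nabla p)+(A\nabla z,\nabla p)\big]dt\\&=-\int_0^T\langle h,p\rangle\,dt.\end{aligned}$$

As $h\in X$ is arbitrary, this identity determines $p$ uniquely. Taking $h=B(v-u)$ and substituting in (3.3) proves the last result.

**Theorem 3.3** *Let $u$ minimize (3.7) over $\mathcal U_{ad}$, and let $y$ solve (3.1) with $v=u$. Then (3.8) has a unique solution $p\in Z$. It belongs to $H^1(0,T;H)\cap C([0,T];V)$, and*

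$$-\int_Qp\,B(v-u)\,dxdt+(Ru,v-u)_{\mathcal U}\ge0\qquad\text{for all }v\in\mathcal U_{ad}.$$

**Remark 3.1** System (3.8) is the adjoint system (3.42) used in the proof of [8, Theorem 3.3]. In the accepted manuscript of [8], the statement of that theorem also lists the condition $p'(T)=0$, which fails in general. For example, take $\mathcal U_{ad}=\{0\}$, $f=0$, $y_0=y_1=0$ and $z_d\equiv-1$. Then $y=0$, and (3.8) shows that $p'\in C([0,T];V')$ with $p'(T)=1$. We have therefore omitted this condition. The correction does not affect Theorems 3.1 and 3.2.
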